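# Learning Invariant Signal Models from a Single Fixed Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariant imaging learns a signal model without ground truth, from one incomplete operator and a known symmetry of the model. Its sensing theorems hold for almost every dense matrix. They therefore exclude inpainting, sparse-view tomography and radial MRI, where the operator is a *mask*: one sensor copied to $m$ positions in the symmetry group. In this paper, we prove sensing theorems for masks. First, for translations in any dimension and for planar rotations, we show that 1) $2k+1$ random positions almost surely determine any invariant tame model of dimension $k$ and every signal in it, and 2) $k+2$ positions determine any invariant distribution on the model and almost every signal drawn from it. The first number is optimal even when the model is known, and the second is within one of optimal. Second, for three-dimensional rotations, $19k+1$ positions suffice. None of these bounds depends on the resolution. Third, on a grid of $n$ pixels, a random mask of $n^{o(1)}$ pixels learns any shift-invariant model with description length $n^{o(1)}$ and constant relative distance. Arguments based on overlapping shifts of the mask need $\sqrt n$ pixels.

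## I. Introduction

Learned signal models are now central to image reconstruction. In medical imaging, astronomy and microscopy, clean training signals are often unavailable, so the model has to be learned from the measurements themselves. Without further assumptions this is impossible, since an incomplete operator reveals nothing about its null space.

One remedy is to change the operator from sample to sample, as in matrix completion [1], AmbientGAN [2] and multi-operator imaging [3]. Many instruments, however, have a fixed geometry. Equivariant imaging [4], [5] keeps one operator $A$ and assumes that the model is invariant under a group of transformations $T_g$. The data then also describe the model as seen through every operator $AT_g$.

The sensing theory of this approach is due to Tachella, Chen and Davies [6]. For a compact cyclic group whose irreducible representations have multiplicity at most $\kappa$, they prove that almost every matrix with more than $2k+\kappa+1$ rows identifies an invariant set of box-counting dimension $k$. They conjecture a similar statement, again for almost every matrix, for all compact groups.

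However, the standard applications do not use such matrices. Inpainting shifts one pixel sensor, sparse-view tomography rotates one projection, and radial MRI rotates one spoke. These operators form a null set. The same gap is noted for the multi-operator theorem in [3], where constrained operators such as inpainting matrices are left to future work. The guarantee for equivariant splitting [7] does apply to masks. Its rank condition asks that the shifted masks containing a given nonempty set of pixels cover the image, which forces $m^2\ge n$ for $m$ observed pixels out of $n$. In tomography, projections are known to determine the low-order invariant moments of an orbit [8]. To our knowledge, it has remained open whether a number of sensor positions proportional to $k$ identifies a general nonlinear model.

Three obstacles stand in the way: 1) each position has only $\dim G$ degrees of freedom, where $G$ is the group, so rows of the operator cannot be perturbed freely; 2) two shifts of a generic mask share at most one position, so local reconstructions cannot be glued together; and 3) a false signal may depend on the mask and may lie anywhere in the ambient space. We overcome them as follows.

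First, for translations and planar rotations, we prove that $2k+1$ random positions learn the model and reconstruct all of its signals. In the worst case this many are needed even if the model is given, so *the absence of ground truth costs no additional sensor*. For distributions, $k+2$ positions suffice. The key step is an argument in the frequency domain: after only $k+1$ positions, the set of all signals compatible with the data has dimension at most $k$.

Secondly, we treat $SO(3)$, whose action cannot be diagonalized. A spectral gap replaces the frequency argument and gives a bound that is still linear in $k$.

Thirdly, we consider a finite pixel grid, where positions cannot be perturbed at all. We use the commutativity of shifts to compress every compatible signal, and obtain a bound that is subpolynomial in the number of pixels.

Section II introduces sensors, masks and tame sets. Section III states the problem and the estimator. Section IV presents the guarantees, Section V examines their tightness, and Section VI concludes. Full proofs of the guarantees are in the Appendix.

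## II. Notations and Preliminaries

Except in the results on grids, $G$ is the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ or the rotation group $SO(3)$. "Almost every" refers to Haar probability measure unless another measure is named. Abelian groups are written additively, and logarithms are natural.

### A. Sensors and Masks

The signal space $V$ is a finite-dimensional real vector space with a continuous linear action $g\mapsto T_g$ of $G$.

**Definition 1. Sensor.** A sensor is a linear map $B:V\to\mathbb R^c$. We write $v(t)=BT_tv$ for the reading of $v$ at position $t\in G$, and call its $c$ coordinates channels. We assume that $v(t)=0$ for all $t$ only if $v=0$.

Without this assumption, some invariant subspace would be invisible from every position. With it, signals are identified with real-analytic functions on $G$, and $(T_gv)(t)=v(tg)$. On $\mathbb T^d$ they are trigonometric polynomials
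$$v(t)=\sum_{\xi\in\Lambda}\hat v(\xi)e^{i\langle\xi,t\rangle},\qquad \hat v(\xi)\in\mathbb C^c,$$
where $\Lambda\subset\mathbb Z^d$ is finite but arbitrarily large.

**Definition 2. Mask.** A mask is a tuple $\Omega=(\omega_1,\dots,\omega_m)\in G^m$. Its operator is
$$A_\Omega v=(v(\omega_1),\dots,v(\omega_m)).$$

For inpainting, $G=\mathbb T^2$ shifts band-limited images and $B$ reads one point. For tomography or radial MRI, $G=\mathbb T^1$ rotates a space of images such as the polynomials of bounded degree on a disc, and $B$ is one projection or one spoke. The group $SO(3)$ covers spherical images and three-dimensional tomography.

### B. Tame Sets

**Definition 3. Tame set.** Fix an o-minimal expansion of the real field [9]. A set is tame if it is definable in this structure, and a map is tame if its graph is.

Semialgebraic sets are always tame, and the reader may keep this case in mind. They include finite unions of subspaces, sparse and low-rank models, and ranges of ReLU networks. Allowing the exponential function [10] adds networks with sigmoid, tanh and softplus activations. The group $G$ and its action are semialgebraic. We use the following standard facts [9].

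- **(T1)** Tame sets are Borel and are closed under finite Boolean operations, products and projections. Each is a finite union of tame $C^1$ manifolds, and its dimension is the largest of theirs. For a tame subset of a tame manifold, full dimension, nonempty interior and positive measure are equivalent.
- **(T2)** For a tame map, the set of points whose fiber has dimension $j$ is tame. If this set is nonempty, its preimage has dimension larger by exactly $j$. In particular, tame maps do not increase dimension. Tame sets of dimension zero are finite.
- **(T3)** A tame family of nonempty sets has a tame choice function.
- **(T4)** A tame map on a tame manifold is $C^1$ on a dense open subset. If it is $C^1$ everywhere, the dimension of its image is the largest rank of its differential.

## III. Problem Statement and Estimator

### A. Problem Statement

A *model* is a set $\mathcal X\subset V$ with $T_g\mathcal X=\mathcal X$ for all $g$. One mask is drawn, independently of the model, and is used for every signal. As in [6], we study the limit of infinitely many samples. The learner knows the action, the sensor and the mask. It observes either the set $A_\Omega\mathcal X$, or the law of $A_\Omega x$ when $x$ is drawn from an invariant distribution $p$. It must recover $\mathcal X$ or $p$, and reconstruct signals from their measurements.

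### B. The Estimator

We use the inferred set of [6],
$$\widehat{\mathcal X}(\Omega)=\{v\in V:\ A_\Omega T_gv\in A_\Omega\mathcal X\ \text{ for all }g\in G\}.\tag{1}$$
This is the largest invariant set whose measurements all occur in the data. It contains $\mathcal X$, and it can only shrink when positions are added. A measurement $y$ is reconstructed as an element $v$ of (1) with $A_\Omega v=y$.

**Definition 4. Learning a model.** The mask $\Omega$ *learns* $\mathcal X$ if $\widehat{\mathcal X}(\Omega)=\mathcal X$ and $A_\Omega$ is injective on $\mathcal X$.

In this case every signal is reconstructed exactly. Moreover, any invariant set $\mathcal X'$ with $A_\Omega\mathcal X'=A_\Omega\mathcal X$ lies in (1), and so equals $\mathcal X$ by injectivity. No regularity or dimension bound is imposed on $\mathcal X'$.

## IV. Performance of the Estimator

We first explain why masks need their own theory, and then state the guarantees.

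### A. Why a Mask Is Different from a Generic Operator

Let $V$ consist of the scalar trigonometric polynomials of degree at most $N$, and let $\mathcal X$ be the line of constant signals. Take $m\le N$ equally spaced positions. Every shift of $\cos(mt)$ is constant on this mask, so $\cos(mt)$ belongs to (1). Thus arbitrarily large masks can fail on a one-dimensional model, and masks do meet the exceptional set in the theorem of [6].

Random positions remove this periodicity, but they also remove the overlaps. For almost every mask on a torus, the differences $\omega_i-\omega_j$ with $i\ne j$ are distinct. A signal in (1) may then be explained by a different member of $\mathcal X$ on each shift of the mask, and any two explanations are compared at no more than one point.

### B. Sampling Complexity for Continuous Groups

**Theorem 1.** *Let $G=\mathbb T^d$, and let $\mathcal X$ be a tame model of dimension at most $k$, where $k\ge1$. If $m\ge 2k+1$, then almost every mask $\Omega\in G^m$ learns $\mathcal X$.*

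*Proof.* The complete argument is in Appendix B. It has three steps.

- Using leading Fourier coefficients, we show that almost every shift of $k+1$ generic positions is injective on any given subspace of dimension $k+1$. The subspace may depend on the positions.
- Applied to tangent spaces, this bounds the dimension of the set of compatible signals by $k$.
- If false signals existed for an open set of masks, we could freeze $k+1$ positions, move the others, and obtain a family of compatible signals of dimension $k+1$. ∎

**Theorem 2.** *Let $G=\mathbb T^d$, and let $p$ be an invariant Borel probability measure concentrated on a tame set of dimension at most $k$. If $m\ge k+2$, then the following hold for almost every $\Omega\in G^m$.*

1. *Every invariant Borel probability measure on $V$ with the same measurement law as $p$ equals $p$.*
2. *There is a Borel map $f$, constructed from $\Omega$ and the measurement law alone, such that $f(A_\Omega x)=x$ for $p$-almost every $x$.*

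**Theorem 3.** *Let $G=SO(3)$, and let $\mathcal X$ be a tame model of dimension at most $k$, where $k\ge1$. If $m\ge19k+1$, then almost every mask learns $\mathcal X$.*

These two theorems are proved in Appendices C and D.

**Remark 1.** For scalar signals on the circle, the bound of [6] requires $2k+3$ dense measurements, while Theorem 1 uses $2k+1$ point samples. On the other hand, [6] allows fractal models and we do not. When $c>1$, our $m$ counts positions, such as viewing angles, rather than scalar readings.

**Remark 2.** The proof of Theorem 2 needs only one random position. On $\mathbb T^1$, the other $k+1$ can be $0,\alpha,\dots,k\alpha$ for any irrational $\alpha/2\pi$, as in golden-angle MRI. Part 1 also holds under independent additive noise with a known, nowhere vanishing characteristic function, since such noise can be deconvolved [3], [6].

### C. Sampling Complexity on a Pixel Grid

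Now let $G$ be a finite abelian group of order $n$, for example $\mathbb Z_N^2$. Signals are functions from $G$ to an arbitrary alphabet, and $(T_gv)(t)=v(t+g)$. Equation (1) and Definition 4 keep their meaning, with $V$ the set of all such functions.

**Theorem 4.** *Let $\mathcal X$ be a model with at most $e^K$ signals, any two of which differ on at least $\delta n$ pixels, where $0<\delta\le1$. For $\eta\in(0,1)$, put*
$$s=\left\lceil\frac{2K+\log(3/\eta)}{\delta}\right\rceil,\qquad n'=\frac{12n}{\delta\eta}.$$
*A mask of $m$ independent uniform pixels learns $\mathcal X$ with probability at least $1-\eta$, provided that for some integer $\ell\ge1$,*
$$m\ge5s^\ell+\ell\,\big\lceil (n')^{1/\ell}\big\rceil.\tag{2}$$

The proof is in Appendix E.

**Corollary 1.** *If $\eta$ is fixed and $(K+1)/\delta=n^{o(1)}$, then $m=n^{o(1)}$ pixels suffice.*

*Proof.* Take $\ell=\lceil\sqrt{\log n'/\log s}\,\rceil$. The right side of (2) is then at most $(5s+2\ell)\exp\sqrt{\log s\,\log n'}$. ∎

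## V. Tightness of the Bounds

**Proposition 1.** *In parts 1–3, the sensor reads one point of a scalar trigonometric polynomial on $\mathbb T^1$, and the model is semialgebraic of dimension at most $k$.*

1. *For every $k\ge1$, there is a model on which $A_\Omega$ fails to be injective for a nonempty open set of masks with $m=2k$.*
2. *For every $k\ge2$, there is a model with $\widehat{\mathcal X}(\Omega)\ne\mathcal X$ for almost every mask with $m=2k-2$.*
3. *For every $k\ge1$, there is an invariant distribution on a model for which no mask with $m\le k$ allows almost sure reconstruction.*
4. *On $G=\mathbb F_2^t$, there is a model with $K=(t+1)\log2$ and $\delta=1/2$ that no mask with $m<\binom t2$ learns.*

*Proof.* 1) Fix a mask $\Omega^\circ$ of $2k$ distinct points. In degree $2k$, the values and first derivatives on $\Omega^\circ$ can be prescribed freely. Choose $x_0,x_1$ that vanish on $\Omega^\circ$ and whose derivatives there are the basis vectors $e_1,e_2$ of $\mathbb R^{2k}$. Choose subspaces $U_0,U_1$ of dimension $k-1$ whose samples together span $e_3,\dots,e_{2k}$. Let $\mathcal X$ consist of all shifts of $x_0+U_0$ and $x_1+U_1$. For $\Omega=\Omega^\circ$, the map
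$$(g_0,u_0,g_1,u_1)\mapsto A_\Omega\big(T_{g_0}(x_0+u_0)-T_{g_1}(x_1+u_1)\big)$$
vanishes at the origin and has invertible differential there. By the implicit function theorem, it has a nearby zero for every nearby mask. The two signals are distinct because $x_0\ne x_1$.

2) Use degree $N=k-1$, and let $\mathcal X$ consist of all shifts of odd polynomials. This is a cone of dimension at most $k$. Since $\dim V=2N+1>m$, some $z\neq0$ vanishes on $\Omega$. The unit vectors of $\mathcal X$ form a set of dimension at most $N<m$, so Lemma 3 in the Appendix gives $z\notin\mathcal X$ for almost every mask. Hence $v(t)=z(-t)$ is not in $\mathcal X$ either. For each $g$, the signal
$$(T_gv-z)(t)=z(-g-t)-z(t)$$
is odd about $-g/2$ and agrees with $T_gv$ on $\Omega$. Thus $v\in\widehat{\mathcal X}(\Omega)$.

3) Take the uniform distribution on the $L^2$ unit sphere of an invariant subspace of dimension $k+1$. This subspace contains a nonzero vector in the kernel of $A_\Omega$. Reflection along that vector preserves both the distribution and the measurements, and moves almost every signal.

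4) Take the affine functions $\mathbb F_2^t\to\mathbb F_2$. If $m<\binom t2$, some nonzero $v(u)=\sum_{i<j}a_{ij}u_iu_j$ vanishes on $\Omega$. It is not affine, but $T_gv$ agrees on $\Omega$ with the affine function $T_gv-v$. ∎

Thus Theorem 1 is optimal, and it remains within two positions of optimal if only the model is sought. A worst-case example for generic operators appears in [6, Example 4.4]. Theorem 2 is within one position of optimal. Part 4 shows that grids can behave differently: learning needs order $\log^2n$ pixels there, whereas $O(\log n)$ suffice for reconstruction when the model is known.

## VI. Conclusions

We have given sensing theorems for the masks used in equivariant imaging. For translations and planar rotations, $2k+1$ random positions learn any tame invariant model of dimension $k$, which matches the requirement for reconstruction with a known model. Distributions need $k+2$ positions, and three-dimensional rotations need $O(k)$. These are identifiability results, and they give neither an efficient algorithm nor a finite-sample rate. Our grid bound is not known to be tight. We do not know whether a number of pixels polynomial in $K/\delta$ and $\log n$ always suffices.

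## Appendix

The proofs for continuous groups have two stages. The first confines all compatible signals to a set of small dimension. Lemma 2 reduces this to a statement about subspaces, which Lemma 1 proves for tori and Lemma 4 for $SO(3)$. The second stage uses the remaining positions to exclude false signals, through Lemma 3. The proof for grids follows the same plan, with counting in place of dimension.

### A. Additional Definitions and Lemmas

We repeatedly use that a nonzero real-analytic function on $G^r$ vanishes only on a null set.

**Definition 5. Nondegenerate mask.** A mask of $r$ positions in $\mathbb T^d$ is nondegenerate if no nonzero complex trigonometric polynomial with at most $r$ frequencies, all in $\Lambda$, vanishes on it.

For distinct $\xi_1,\dots,\xi_j$ with $j\le r$, the determinant $\det(e^{i\langle\xi_a,\omega_b\rangle})_{a,b\le j}$ is a signed sum of distinct characters of $G^j$, so it is not identically zero. Hence the nondegenerate masks form an open set of full measure. The progression in Remark 2 is nondegenerate by the Vandermonde formula.

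The next proof uses a leading-term argument familiar from the theory of Wronskians [11].

**Lemma 1.** *Let $\Omega$ be a nondegenerate mask of $r$ positions. For every subspace $W\subset V$ of dimension $D\le r$, the map $A_\Omega T_g$ is injective on $W$ for almost every $g$.*

*Proof.* Complexify $W$. Choose $a\in\mathbb Z^d$ such that the integers $\langle\xi,a\rangle$, $\xi\in\Lambda$, are distinct. The *leading term* of $w\ne0$ is its nonzero term $\hat w(\xi)e^{i\langle\xi,\cdot\rangle}$ with the largest exponent $\langle\xi,a\rangle$. Gaussian elimination gives a basis $w_1,\dots,w_D$ whose leading terms $u_1,\dots,u_D$ are linearly independent. Let $h_1,\dots,h_D$ be their exponents.

A nonzero combination of the $u_l$ has at most $r$ frequencies in each channel, so it does not vanish on $\Omega$. Hence $A_\Omega u_1,\dots,A_\Omega u_D$ are independent.

Put $g=\tau a$ and $\zeta=e^{i\tau}$. Then $T_g$ multiplies the coefficient at $\xi$ by $\zeta^{\langle\xi,a\rangle}$. Therefore $\zeta^{-h_l}A_\Omega T_gw_l$ is a polynomial in $\zeta^{-1}$ with constant term $A_\Omega u_l$. Some $D\times D$ minor of these columns is thus a nonzero polynomial in $\zeta^{-1}$, and it is nonzero somewhere on the unit circle. This proves injectivity for one $g$. The minors of $A_\Omega T_g|_W$ are analytic in $g$, so injectivity holds for almost every $g$. ∎

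**Definition 6. Spreading mask, candidate set.** A mask $\Omega$ is *$(j,D)$-spreading* if, for every subspace $W\subset V$ of dimension $D+1$, the rank of $A_\Omega T_g|_W$ exceeds $j$ for almost every $g$. For a tame set $Z$ of measurement vectors, the candidate set is
$$\mathcal C_\Omega(Z)=\big\{v\in V:\ \{g:A_\Omega T_gv\in Z\}\text{ has positive measure}\big\}.$$

By Lemma 1, a nondegenerate mask of $r$ positions is $(j,j)$-spreading for every $j<r$. The candidate set is invariant, and it is tame by (T1) and (T2). If $\Omega_1$ consists of some of the positions of $\Omega$, then
$$\widehat{\mathcal X}(\Omega)\subset\mathcal C_{\Omega_1}(A_{\Omega_1}\mathcal X).\tag{3}$$

**Lemma 2.** *If $\Omega$ is $(j,D)$-spreading and $\dim Z\le j$, then $\dim\mathcal C_\Omega(Z)\le D$.*

*Proof.* Otherwise the candidate set contains a tame manifold $M$ of dimension at least $D+1$. The tame set $\{(v,g)\in M\times G:A_\Omega T_gv\in Z\}$ has a fiber of dimension $\dim G$ over every $v\in M$. By (T2) and (T1), it contains a nonempty tame open box $M'\times G'$.

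Let $W$ be the tangent space of $M$ at a point of $M'$. For every $g\in G'$, the linear map $A_\Omega T_g$ sends $M'$ into $Z$. By (T4), its rank on $W$ is at most $j$. Since $G'$ has positive measure, this contradicts the spreading property. ∎

The last lemma is the dimension count behind Sontag's theorem [12]; see also [13].

**Lemma 3.** *Let $E\subset V\setminus\{0\}$ be tame, with $\dim E<m$. For almost every $\Omega\in G^m$, no element of $E$ vanishes on $\Omega$.*

*Proof.* The zero set of each $z\in E$ has dimension at most $\dim G-1$. By (T2), the set of pairs $(z,\Omega)$ with $z\in E$ and $A_\Omega z=0$ has dimension at most $\dim E+m(\dim G-1)<m\dim G$. Its projection to $G^m$ is therefore null. ∎

### B. Proof of Theorem 1

It suffices to take $m=2k+1$. Injectivity on $\mathcal X$ follows from Lemma 3 applied to $(\mathcal X-\mathcal X)\setminus\{0\}$.

Suppose that the tame set of masks with $\widehat{\mathcal X}(\Omega)\ne\mathcal X$ has positive measure. By (T3), there is a tame choice $v_\Omega\in\widehat{\mathcal X}(\Omega)\setminus\mathcal X$ on this set. By (T1) and (T4), we may restrict to a nonempty tame open box $U=U_1\times\dots\times U_m$ on which

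- the map $\Omega\mapsto v_\Omega$ is $C^1$;
- every $k+1$ of the positions form a nondegenerate mask;
- either every $v_\Omega$ is a constant function on $G$, or none is.

For each $\Omega\in U$ there is an $x_\Omega\in\mathcal X$ such that the nonzero signal $z_\Omega=v_\Omega-x_\Omega$ vanishes on $\Omega$.

*Constant signals.* Freeze $\omega_1$. Then $z_\Omega=x_\Omega(\omega_1)-x_\Omega$ lies in a fixed linear image of $\mathcal X$, which has dimension at most $k$. It vanishes on the other $2k>k$ positions, and these range over an open set. This contradicts Lemma 3.

*Nonconstant signals.* Let $F=\{v_\Omega:\Omega\in U\}$. Every $z_\Omega$ lies in $F-\mathcal X$, so Lemma 3 gives
$$2k+1\le\dim(F-\mathcal X)\le\dim F+k.$$
By (T4), the map $\Omega\mapsto v_\Omega$ has rank at least $k+1$ at some $\Omega^\circ\in U$.

Since $v_{\Omega^\circ}$ is not constant, some partial derivative of $g\mapsto T_gv_{\Omega^\circ}$ at $g=0$ is nonzero. Extend this vector to $k+1$ independent vectors by adding $k$ partial derivatives of $\Omega\mapsto v_\Omega$ at $\Omega^\circ$. These involve at most $k$ positions. Freeze $k+1$ other positions, and call the mask they form $\Omega_1$.

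As a function of $g$ and the $k$ free positions, $T_gv_\Omega$ has rank at least $k+1$ at $(0,\Omega^\circ)$. Its image therefore has dimension at least $k+1$. By (3) and the invariance of (1), this image lies in $\mathcal C_{\Omega_1}(A_{\Omega_1}\mathcal X)$. That set has dimension at most $k$ by Lemmas 1 and 2, a contradiction. ∎

### C. Proof of Theorem 2

We first reduce each measurement to a finite list of signals and then select one of them. The same passage from finite to unique completion is used for matrices in [1].

It suffices to take $\Omega=(\Omega_1,\omega)$, where $\Omega_1$ is any nondegenerate mask of $k+1$ positions. Write $A=A_{\Omega_1}$ and $\mathcal C=\mathcal C_{\Omega_1}$, and let $\nu$ be the law of $Ax$ under $p$.

*1) Constructing the lists.* For $0\le j\le k$, choose a countable union $N_j=\bigcup_iZ_{j,i}$ of tame sets of dimension at most $j$ with the largest possible $\nu$-measure. The maximum is attained because this class is closed under countable unions. Then $\nu(N_k)=1$. By maximality, every tame set of dimension at most $j$ lies in $N_j$ up to a $\nu$-null set.

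Give each $y\in N_k$ the lexicographically first index $(j,i)$ with $y\in Z_{j,i}$, and define
$$L(y)=\{v\in\mathcal C(Z_{j,i}):Av=y\}.$$

*2) The lists are finite.* By Lemmas 1 and 2, $\dim\mathcal C(Z_{j,i})\le j$. By (T2), the vectors $y$ with an infinite fiber in $\mathcal C(Z_{j,i})$ form a tame set of dimension at most $j-1$, which is empty if $j=0$. Up to a null set, these vectors lie in $N_{j-1}$ and so do not have index $(j,i)$. Hence $L(y)$ is finite for $\nu$-almost every $y$.

*3) The lists contain the signal.* Let $q$ be any invariant probability measure under which $Av$ has law $\nu$. For $Z=Z_{j,i}$, invariance of $q$ and of $\mathcal C(Z)$ gives
$$q\{v\notin\mathcal C(Z):Av\in Z\}=\int_{V\setminus\mathcal C(Z)}\operatorname{Haar}\{g:AT_gv\in Z\}\,dq(v)=0.$$
There are countably many such sets $Z$, so $v\in L(Av)$ for $q$-almost every $v$.

*4) One more position selects it.* If $L(y)$ is finite, its elements have distinct readings at almost every $\omega$. The set of pairs $(y,\omega)$ for which the readings are distinct is a countable Boolean combination of tame sets, so it is Borel. By Fubini's theorem, for almost every $\omega$, the Borel set $H$ of vectors $y\in N_k$ whose list is separated by $\omega$ has $\nu(H)=1$.

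Fix such an $\omega$, and put $F=\{v:Av\in H,\ v\in L(Av)\}$. This Borel set is constructed from $\nu$ and $\Omega$ alone, and $A_\Omega$ is injective on it. By the Lusin–Souslin theorem, the inverse extends to a Borel map $f$. Step 3 gives $q(F)=1$ for every $q$ as above, including $p$, which proves part 2. Each such $q$ is the image under $f$ of its own measurement law, which proves part 1. ∎

### D. Proof of Theorem 3

Say that $\Gamma=(\gamma_1,\dots,\gamma_r)$ has *spectral bound* $\lambda$ if the operator $f\mapsto\frac1r\sum_jf(\gamma_j\,\cdot)$ has norm at most $\lambda$ on the mean-zero functions in $L^2(G)$. The next lemma uses the radial isotropic position of Tyler [14] and Forster [15], which was applied to rank bounds for codes over the reals in [16].

**Lemma 4.** *Let $\Gamma$ have spectral bound $\lambda$, with $\lambda^2\le1/(2k)$. Let $W\subset V\otimes\mathbb C$ be a subspace on which $A_\Gamma T_g$ has rank at most $k$ for all $g$. Then $\dim W\le2k$.*

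*Proof.* First consider $D\ge1$ linearly independent scalar analytic functions, collected in a map $\phi:G\to\mathbb C^D$. Suppose that $\phi(\gamma_1g),\dots,\phi(\gamma_rg)$ span at most $\rho$ dimensions for every $g$, where $\rho\le k$. We show that $D\le2\rho$.

The vector $\phi(t)$ lies in any given hyperplane through the origin only for a null set of $t$. By compactness of the sphere, there is a $\tau\in(0,1)$ such that, for every unit vector $a$, the set where $|\langle a,\phi\rangle|\le\tau\|\phi\|$ has measure at most $1/(2D)$. For $R\in SL_D(\mathbb C)$, put
$$\Phi(R)=\int\log\frac{\|R\phi(t)\|}{\|\phi(t)\|}\,dt.$$
The integrand is always at least $-(D-1)\log\|R\|$. Taking $a$ to be a top right singular vector of $R$, it is at least $\log(\tau\|R\|)$ outside a set of measure at most $1/(2D)$. Thus $\Phi(R)\ge\log\tau+\frac12\log\|R\|$, and $\Phi$ has a minimizer $R$. Put $u=R\phi/\|R\phi\|$. Differentiating along $e^{\epsilon H}R$ for traceless Hermitian $H$ gives $\int uu^*=I/D$.

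For almost every $g$, the matrix $M(g)=\frac1r\sum_ju(\gamma_jg)u(\gamma_jg)^*$ is positive semidefinite, with trace one and rank at most $\rho$. Hence $\|M(g)\|_F^2\ge1/\rho$. Applying the spectral bound to each entry of $uu^*-I/D$, we obtain
$$\frac1\rho\le\int\|M\|_F^2=\frac1D+\int\Big\|M-\frac ID\Big\|_F^2\le\frac1D+\lambda^2\le\frac1D+\frac1{2\rho}.$$
Therefore $D\le2\rho$.

For $c$ channels, let $W_l$ consist of the elements of $W$ whose first $l$ channels vanish identically. Let $W_l'\cong W_{l-1}/W_l$ be the space of $l$-th channels of elements of $W_{l-1}$. With respect to this filtration, $A_\Gamma T_g|_W$ is block triangular, and its $l$-th diagonal block samples $W'_l$. Let $\rho_l$ be the largest rank of that block. By analyticity, these ranks are attained simultaneously for almost every $g$, so $\sum_l\rho_l\le k$. The scalar case gives $\dim W=\sum_l\dim W_l'\le2k$. ∎

We now prove the theorem.

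*1) One good mask.* For every prime $\pi\equiv1\pmod4$, Lubotzky, Phillips and Sarnak [17] construct $\pi+1$ rotations whose averaging operator has norm $2\sqrt\pi/(\pi+1)$ on the mean-zero functions in $L^2(S^2)$. Every irreducible representation of $SO(3)$ occurs in $L^2(S^2)$, so the same bound holds in $L^2(SO(3))$. By Breusch's theorem [18], there is such a prime between $x$ and $2x$ for every $x\ge7$. Taking $x=8k$ gives a tuple $\Gamma$ with $r\le16k$ and $\lambda^2\le1/(2k)$.

*2) Almost every mask is good.* Let $\mathcal A$ be the set of complex linear maps $A:V\otimes\mathbb C\to\mathbb C^{cr}$ for which some subspace $W$ of dimension $2k+1$ satisfies $\operatorname{rank}(AT_g|_W)\le k$ for all $g$. The pairs $(A,W)$ with this property form a Zariski closed set. The Grassmannian is projective, so the projection $\mathcal A$ is Zariski closed as well.

By Lemma 4, $A_\Gamma\notin\mathcal A$. Hence some polynomial $P$ vanishes on $\mathcal A$ but not at $A_\Gamma$. The analytic function $\Omega_1\mapsto P(A_{\Omega_1})$ on $G^r$ is then nonzero almost everywhere. Where it is nonzero, $A_{\Omega_1}T_g$ has rank above $k$ on each subspace of dimension $2k+1$ for some $g$, and hence for almost every $g$. Thus almost every $\Omega_1$ is $(k,2k)$-spreading.

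*3) Excluding false signals.* Fix such an $\Omega_1$. By Lemma 2, the set $\mathcal C=\mathcal C_{\Omega_1}(A_{\Omega_1}\mathcal X)$ has dimension at most $2k$. By Lemma 3, for almost every choice of $3k+1$ further positions, no nonzero element of $\mathcal C-\mathcal X$ vanishes on them. Any $v\in\widehat{\mathcal X}(\Omega)$ lies in $\mathcal C$ by (3) and agrees on $\Omega$ with some $x\in\mathcal X$, so $v=x$. Injectivity follows in the same way, since $\mathcal X\subset\mathcal C$. We have used at most $19k+1$ positions. ∎

### E. Proof of Theorem 4

Put $b=\lceil(n')^{1/\ell}\rceil$. From the mask, take independent batches: $S$ of $s$ pixels, $B_1,\dots,B_\ell$ of $b$ pixels each, and $R$ of $4s^\ell$ pixels. Write $jS$ for the $j$-fold sumset of $S$, with $0S=\{0\}$, and put $C=B_1+\dots+B_\ell$.

*1) The batch $S$ separates the model.* By a union bound over pairs, restriction to $S$ is injective on $\mathcal X$, except with probability at most $e^{2K-\delta s}\le\eta/3$.

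*2) The sumset $C$ covers most pixels.* The $b^\ell$ sums that form $C$ are uniform and pairwise independent. By Chebyshev's inequality, a given pixel is missed with probability at most $n/b^\ell$. By Markov's inequality, $|G\setminus C|\le\delta n/4$, except with probability at most $4n/(\delta b^\ell)\le\eta/3$.

*3) Compatible signals have few restrictions to $C$.* Condition on batches $S,B_1,\dots,B_\ell$ for which both events hold, and let $\mathcal Y$ be the set (1) for these batches. Suppose that $v,v'\in\mathcal Y$ agree on $g+S$. By Step 1, the same member of $\mathcal X$ explains $T_gv$ and $T_gv'$. Hence $v$ and $v'$ also agree on every $g+B_j$.

Define $C_j=B_1+\dots+B_j+(\ell-j)S$. Since $G$ is abelian,
$$C_{j-1}=H_j+S,\qquad C_j=H_j+B_j,\qquad\text{where } H_j=B_1+\dots+B_{j-1}+(\ell-j)S.$$
Agreement on $C_{j-1}$ therefore implies agreement on $C_j$. So the restriction of $v\in\mathcal Y$ to $C_0=\ell S$ determines its restriction to $C_\ell=C$. The former is specified by one member of $\mathcal X$ for each $g\in(\ell-1)S$. Thus $\mathcal Y$ has at most $\exp(Ks^{\ell-1})$ restrictions to $C$.

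*4) The batch $R$ detects disagreements.* Consider all pairs $(v|_C,x)$, with $v\in\mathcal Y$ and $x\in\mathcal X$, that differ on at least $\delta n/4$ pixels of $C$. The probability that $R$ misses all disagreements of some such pair is at most
$$\exp\big(Ks^{\ell-1}+K-\delta s^\ell\big)\le\exp\big(s^{\ell-1}(2K-\delta s)\big)\le\eta/3.$$

*5) Conclusion.* Assume that all three events hold, and let $v\in\widehat{\mathcal X}(\Omega)$. For each $g$, the signal $T_gv\in\mathcal Y$ agrees on the whole mask with some $x_g\in\mathcal X$. By Steps 2 and 4, the two differ on fewer than $\delta n/2$ pixels. The signals $T_{-g}x_g\in\mathcal X$ are therefore all at distance less than $\delta n/2$ from $v$, so they equal a single $x\in\mathcal X$. Finally,
$$v(g+\omega_1)=x_g(\omega_1)=x(g+\omega_1)\quad\text{for all }g,$$
so $v=x$. Injectivity was shown in Step 1. ∎
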